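# Minimax Limits of Data Preselection in Nonparametric Identification of Nonlinearities in Wiener Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—The nonlinear characteristic of a Wiener system is estimated at a point from an input record of length $N$, when only $M$ outputs may be measured. The characteristic is bounded and Lipschitz, the noise is white and Gaussian, and the input is i.i.d. and bounded, with a bounded density that stays away from zero near the origin and the estimation point. For an unknown FIR filter of fixed order $S$ with bounded coefficients, and outputs preselected from the inputs, the minimax mean square error has the exact order
$$\frac1M+(M^SN)^{-2/(3S+3)}\log^{2/3}\Big(2+\frac{M^{S+3}}{N^2}\Big).$$
The error $O(1/M)$ is therefore attainable if and only if $M=O(N^{2/(S+3)})$, which is the number of outputs retained by Mzyk's censored sample mean. For $S\ge2$, sequential selection does not even remove the logarithm. For monotone characteristics, in contrast, it reduces the error to $1/M+N^{-2/3}$ up to logarithms. Exponentially stable IIR filters are also treated, with bounds that match up to logarithms for symmetric unimodal inputs.

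**Index Terms**—Data preselection, minimax lower bound, nonparametric identification, Wiener system.

## I. INTRODUCTION

This paper concerns the recovery of the characteristic $\mu$ of a Wiener system whose input is recorded continuously but whose output is costly to measure. This happens, for example, when each output requires a laboratory analysis.

The question comes from the censored sample mean of Mzyk [1]. For a finite-impulse response (FIR) filter of order $S$ and a Lipschitz characteristic, that estimate has mean square error $O(N^{-2/(S+3)})$. This is slow as a function of $N$. However, the estimate decides from the inputs alone which outputs to keep, and it keeps only about $M=N^{2/(S+3)}$ of them. Its error is thus $O(1/M)$, the parametric rate in the number of outputs used. We ask whether better selection can achieve this with a shorter record, and how much further measurements can help.

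Other nonparametric methods for Wiener systems with non-Gaussian input [2], [3] are analyzed in terms of $N$ alone. So are the sharp pointwise results for the related single-index regression model. There Lepski and Serdyukova [4] proved a lower bound of order $(\log N/N)^{2/3}$ for Lipschitz links and attained it in dimension two; see [5] for the white noise model and [6] for a recent extension of the lower bound. This rate is the endpoint $M=N$ of our result.

Limited access to outputs is studied in active learning. Over ordinary Hölder classes, sequential design does not improve the integrated rate [7]. The single-index results [8], [9] bound the number of queries needed to nearly minimize a residual norm over a given data matrix. Monotone and general links have different regret in single-index bandits [10]. To our knowledge, the pointwise risk has not been determined jointly in $M$ and $N$.

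Under the assumptions of Section II we obtain: 1) the exact order of this risk for FIR filters under preselection; 2) a lower bound of the same order for all sequential rules when $S\ge2$; 3) a polynomial gain from sequential selection when $\mu$ is monotone; and 4) counterparts for exponentially stable infinite-impulse response (IIR) filters, whose upper bounds need a symmetric unimodal input. The second result contrasts with sparse signal detection, where sequential sampling does remove the logarithmic cost of searching [11].

## II. STATEMENT OF THE PROBLEM

The system is
$$y_k=\mu\Big(u_k+\sum_{j=1}^S\lambda_ju_{k-j}\Big)+z_k,\qquad k=1,\dots,N, \tag{1}$$
with the normalization $\lambda_0=1$ of [1]. We estimate $\mu(x)$ at a given point $x$, under the following assumptions.

**A1)** The inputs are i.i.d. with $|u_k|\le u_{\max}$. Their density satisfies $\vartheta\le\overline\vartheta$ everywhere and $\vartheta\ge\underline\vartheta>0$ on $[-a,a]\cup[x-a,x+a]$, where $0<a\le1$.

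**A2)** The order $S\ge1$ is known, and $\lambda\in[-B,B]^S$ is unknown, with $B>0$.

**A3)** The characteristic belongs to the class $\mathcal L$ of 1-Lipschitz functions $\mathbb R\to[-1,1]$. The nondecreasing members form the class $\mathcal L^\uparrow$.

**A4)** The $z_k$ are i.i.d. standard normal and independent of the input.

The algorithms use the constants above but not the density $\vartheta$. The lower bounds hold for each such density, even when it is known.

All inputs are observed, and at most $M$ outputs may be read, where $2\le M\le N$. A *preselection rule* chooses the set $A$ of indices to be read from the input record. A *sequential rule* chooses them one at a time, in any order, using the input record and the outputs already read. Both may be randomized. For a class $\mathcal C$, define
$$R_{\rm pre}(\mathcal C)=\inf\ \sup_{\lambda,\ \mu\in\mathcal C}E[\hat\mu(x)-\mu(x)]^2,$$
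where the infimum runs over preselection rules and estimates. Define $R_{\rm seq}(\mathcal C)$ in the same way for sequential rules. Clearly $R_{\rm seq}\le R_{\rm pre}$.

The positive constants $c,C$ depend only on the constants in the assumptions, and $\asymp$ means equality up to such constants. For vectors, $|\cdot|$ is the maximum norm.

## III. BACKGROUND OF THE APPROACH

Put
$$V_k=(u_k-x,u_{k-1},\dots,u_{k-S}),\qquad s_\theta(v)=v_0+\sum_{j=1}^S\theta_jv_j,$$
so that $y_k=\mu(x+s_\lambda(V_k))+z_k$. The $M$ regressors nearest to zero fill a cube whose radius has the order
$$r=(M/N)^{1/(S+1)}. \tag{2}$$

A bump of height and width $\varepsilon$, added to $\mu$ at $x$, is visible only in the slab $|s_\lambda(v)|<\varepsilon$. A regressor at distance $r$ lies in this slab for at most a fraction $C\varepsilon/r$ of the filters. Hence $M$ readings carry energy at most of order $M\varepsilon^3/r$, on average over $\lambda$. This suggests the rates
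$$\psi_0=\frac1M+\Big(\frac rM\Big)^{2/3},\qquad \psi=\frac1M+\Big(\frac{r\log(2+Q)}M\Big)^{2/3},\qquad Q=Mr^2. \tag{3}$$
Note that $M\psi_0=1+Q^{1/3}$ and $M\psi=1+Q^{1/3}\log^{2/3}(2+Q)$.

We do not estimate $\lambda$, which may be unidentifiable. Instead, for two candidates $\theta,\theta'$, we arrange censored means in a table whose rows follow $s_\theta$ and whose columns follow $s_{\theta'}$. If either candidate is right, the entries depend essentially on one index only. In both cases, the first-row mean plus the first-column mean minus the grand mean recovers the corner value $\mu(x)$.

Auxiliary estimates indexed by pairs appear in [4], [5]. The min–max rule that combines ours is taken from Juditsky and Nemirovski [12]. The second algorithm builds on the multiplicative updates of noisy bisection [13], [14].

## IV. IDENTIFICATION ALGORITHMS

### A. The Algorithms

Both algorithms use only the times $k$ divisible by $S+1$. The corresponding regressors, called *blocks*, are independent.

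**Algorithm 1 (preselection).**

*Step 1.* Set $\rho=ar$ and $n=\lceil c_0M\rceil$, with a sufficiently small constant $c_0$. Read the outputs of the first $n$ blocks with $|V_k|\le\rho$.

*Step 2.* Set
$$K=\big\lceil (Q/\log(2+Q))^{1/3}\big\rceil,\qquad b=\frac{\rho}{2K},\qquad \Theta=(K^{-1}\mathbb Z)^S\cap[-B,B]^S.$$
For $\theta,\theta'\in\Theta$ let
$$\delta=\kappa\rho|\theta-\theta'|,\qquad m=\max(1,\lfloor\delta/b\rfloor),\qquad\text{where }\kappa=\frac1{4S(B+1)}.$$
For $0\le i,j<m$, let $\bar y_{ij}$ be the mean of the outputs read in the cell
$$s_\theta(V_k)\in[ib,(i+1)b),\qquad s_{\theta'}(V_k)\in[jb,(j+1)b).$$
Compute
$$T_{\theta\theta'}=\frac1m\sum_j\bar y_{0j}+\frac1m\sum_i\bar y_{i0}-\frac1{m^2}\sum_{i,j}\bar y_{ij}. \tag{4}$$

*Step 3.* Return $\min_\theta\max_{\theta'}T_{\theta\theta'}$, clipped to $[-1,1]$. Return zero if fewer than $n$ blocks qualify or some cell is empty.

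**Algorithm 2 (sequential selection, monotone $\mu$).** Use the grid $\Theta$ with $K=M$. With a sufficiently large constant $C_*$, set
$$H=\log(M|\Theta|),\qquad \varepsilon_*=C_*\big[(H/M)^{1/2}+(H(S+1)/N)^{1/3}\big].$$
Maintain an interval $[\tau-6\varepsilon,\tau+6\varepsilon]$, initially $[-1,1]$. While $\varepsilon\ge\varepsilon_*$, repeat the following stage.

*Step 1.* Give each $\theta\in\Theta$ two weights, $W^-(\theta)=W^+(\theta)=1$.

*Step 2.* For each new block $V_k$, form
$$\Theta^-=\{\theta:s_\theta(V_k)\le\varepsilon\},\qquad \Theta^+=\{\theta:s_\theta(V_k)\ge-\varepsilon\}.$$
Let $q^\pm$ be the fraction of the total $W^\pm$-weight carried by $\Theta^\pm$. Read $y_k$ exactly when both fractions are at least $1/2$. In that case put $\xi=\operatorname{sign}(y_k-\tau)$, and multiply $W^\pm(\theta)$ by $1\pm\varepsilon\xi/(4q^\pm)$ for $\theta\in\Theta^\pm$.

*Step 3.* After $\lceil32H/\varepsilon^2\rceil$ readings, delete the lowest quarter of the interval if $\sum W^-\le\sum W^+$, and the highest quarter otherwise.

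Return the midpoint when the stages end or the record is exhausted. This selection is causal.

### B. Limit Properties

Theorems 1–3 assume A1)–A4) and hold uniformly for $2\le M\le N$.

**Theorem 1:** For every $S\ge1$,
$$R_{\rm pre}(\mathcal L)\asymp\psi,$$
and Algorithm 1 attains this order.

**Theorem 2:** For every $S\ge2$,
$$R_{\rm seq}(\mathcal L)\asymp\psi.$$
For $S=1$, we have $c\psi_0\le R_{\rm seq}(\mathcal L)\le C\psi$.

(The proofs are in Appendices B and C.)

Since $Q^{S+1}=M^{S+3}/N^2$, the exponent in [1] is a sharp threshold.

**Corollary:** For every $S\ge1$ and either kind of rule, the minimax risk over $\mathcal L$ is $O(1/M)$ along a sequence of pairs $(M,N)$ if and only if $M=O(N^{2/(S+3)})$.

Thus no procedure improves on the order $N^{-2/(S+3)}$ without reading an unboundedly larger multiple of the outputs retained in [1]. Sequential selection becomes much more effective when $\mu$ is monotone.

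**Theorem 3:** For every $S\ge1$, we have $c\psi_0\le R_{\rm pre}(\mathcal L^\uparrow)\le C\psi$, whereas
$$c\Big(\frac1M+N^{-2/3}\Big)\le R_{\rm seq}(\mathcal L^\uparrow)\le C\Big[\frac{\log M}M+\Big(\frac{\log M}N\Big)^{2/3}\Big].$$
Algorithm 2 attains the last bound.

(The proof is in Appendices C and D.)

## V. GENERALIZATION FOR THE IIR LINEAR FILTER

Let the sum in (1) be infinite, and replace A2) by

**A2′)** $|\lambda_j|\le\zeta\eta^j$ for all $j\ge1$, with known $\zeta>0$ and $0<\eta<1$.

Put $\Lambda=\log(1/\eta)$, and define $Q$ and $\psi_0$ by (3) with
$$r=\exp\big(-\sqrt{2\Lambda\log(N/M)}\big). \tag{5}$$

**Theorem 4:** Under A1), A2′), A3) and A4), even if the whole past of the input is observed,
$$\min\{R_{\rm seq}(\mathcal L),R_{\rm pre}(\mathcal L^\uparrow)\}\ge c\psi_0,\qquad R_{\rm seq}(\mathcal L^\uparrow)\ge c\,(M^{-1}+N^{-2/3}).$$
If $\vartheta$ is also even and nonincreasing on $[0,\infty)$, then, using only the inputs $u_1,\dots,u_N$,
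$$R_{\rm pre}(\mathcal L)\le C\psi_0\log^5M,\qquad R_{\rm seq}(\mathcal L^\uparrow)\le C\,(M^{-1}+N^{-2/3})\log^2M.$$

(The proof is in Appendix E.)

For such inputs the contrast is larger than in the FIR case. Over $\mathcal L$, every record of length polynomial in $M$ leaves the risk at $M^{-2/3+o(1)}$. Reaching $M^{-1+o(1)}$ requires
$$\log N\ge(1-o(1))\frac{\log^2M}{8\Lambda}.$$
Over $\mathcal L^\uparrow$, sequential selection reaches it with $N=\lceil M^{3/2}\rceil$.

## VI. EXAMPLE

Take $S=2$ and a uniform input, as in the experiment of [1], and let $M=\lceil N^\beta\rceil$. By Theorems 1–3, the risk is $N^{-p}$ up to logarithms, with the following exponents $p$.

| Setting | $p$ | $\beta=2/5$ | $\beta=2/3$ | $\beta=1$ |
|---|---|---|---|---|
| $\mathcal L$, either rule | $\min\{\beta,(2+4\beta)/9\}$ | $2/5$ | $14/27$ | $2/3$ |
| $\mathcal L^\uparrow$, preselection | $\min\{\beta,(2+4\beta)/9\}$ | $2/5$ | $14/27$ | $2/3$ |
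| $\mathcal L^\uparrow$, sequential | $\min\{\beta,2/3\}$ | $2/5$ | $2/3$ | $2/3$ |

The censored sample mean operates at $\beta=2/5$. In the first two settings, the full-data exponent $2/3$ requires $\beta=1$.

## VII. CONCLUSION

For FIR systems with Lipschitz characteristics, the censored sample mean uses, in order of magnitude, the largest measurement budget at which the parametric rate is possible. Beyond that budget the optimal error under preselection is $\psi$, and for $S\ge2$ sequential selection changes only constants. Monotonicity improves the exponent only when combined with sequential selection.

Logarithmic gaps remain for sequential rules with $S=1$ and in Theorems 3 and 4. The algorithms search a grid of filters, so their computational cost grows exponentially with the filter order.

## APPENDIX

### A. Technical Lemmas

Write TV for total variation distance and KL for Kullback–Leibler divergence. We use the following standard facts; for the first two see [15, Ch. 2].

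- Suppose $\mu(x)$ is constant under each of two priors, and the two values differ by $\varepsilon$. Then the worst-case risk is at least $\varepsilon^2(1-\mathrm{TV})/8$, where TV is taken between the two laws of the data.
- We have $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- By the chain rule, KL between two systems under one selection rule is half the expected sum, under the first system, of the squared differences of the means of the outputs read.
- A binomial variable $X$ satisfies $P(X\le EX/2)\le e^{-EX/8}$.

**Lemma 1:** Suppose that for all distinct $\theta,\theta'\in[-B,B]^S$ we have $0<\delta\le\rho/2$ and that, given $|V_k|\le\rho$,
$$(s_\theta,\ s_{\theta'}-s_\theta)\ \text{has density at least }\frac{\chi}{\rho\delta}\ \text{on }[-\rho/2,\rho/2]\times[-\delta,\delta]. \tag{6}$$
Then $m\le K$, and each cell of Algorithm 1 has conditional probability at least $\chi/(4Km)$.

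*Proof:* The first claim follows from $\delta/b\le K$.

If $\delta\ge b$, every cell lies in the region covered by (6), and $b/\delta\ge1/(2m)$. Its probability is at least $\chi b^2/(\rho\delta)\ge\chi/(4Km)$.

If $0<\delta<b$, the only cell meets that region in area at least $b\delta$. Its probability is at least $\chi/(2K)$.

If $\theta=\theta'$, integrate (6) for any other second filter. This shows that $s_\theta$ has density at least $2\chi/\rho$ on $[0,b]$, which gives probability at least $\chi/K$. ∎

For FIR filters, let $\pi$ be uniform on $[-B,B]^S$. Put $f_\theta(v)=(\varepsilon-|s_\theta(v)|)_+$ and $J=M\varepsilon^3/r$.

**Lemma 2:** For every axis-parallel cube $U$ of side $w$, every $t>0$, and every random set $A$ of at most $M$ indices,
$$\int_Uf_\theta(v)^2\,d\pi\le Cw^{S-1}\frac{\varepsilon^3}{|v|}, \tag{7}$$
$$E\sum_{k=1}^N\frac{1\{|V_k|\le t\}}{|V_k|}\le CNt^S, \tag{8}$$
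$$E\sum_{k\in A}\int f_\theta(V_k)^2\,d\pi\le CJ. \tag{9}$$

*Proof:* If $|v|\le2\varepsilon$, then (7) follows from $f_\theta\le\varepsilon$ and $\pi(U)\le Cw^{S-1}$. Otherwise the integral vanishes unless $|v_0|\le\varepsilon+SB\max_{j\ge1}|v_j|$. This forces $|v_j|\ge c|v|$ for some $j\ge1$. With the other coefficients fixed, $f_\theta(v)>0$ confines $\theta_j$ to an interval of length $2\varepsilon/|v_j|$. This proves (7).

Inequality (8) holds because $V_k$ has a bounded density on $\mathbb R^{S+1}$.

Splitting at $|V_k|=r$ gives $E\sum_{k\in A}|V_k|^{-1}\le M/r+CNr^S\le CM/r$. With (7), this proves (9). ∎

**Lemma 3:** Fix a sequential rule. Let $P$ and $\tilde P$ be data laws with the same input distribution, under which each reading is conditionally normal with variance one and a predictable mean. If the two means at step $t$ differ by $\Delta_t$, then
$$\mathrm{TV}(P,\tilde P)\le\tilde P\Big(\sum_t\Delta_t^2>0.01\Big)+0.1.$$

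*Proof:* Let $P'$ use the mean of $P$ at step $t$ if $\sum_{i\le t}\Delta_i^2\le0.01$, and the mean of $\tilde P$ otherwise. Then $\mathrm{KL}(\tilde P,P')\le0.005$, so $\mathrm{TV}(\tilde P,P')\le0.05$. The laws $P$ and $P'$ coincide on $\{\sum\Delta_t^2\le0.01\}$. Hence
$$\mathrm{TV}(P,P')\le P'\Big(\sum\Delta_t^2>0.01\Big)\le\tilde P\Big(\sum\Delta_t^2>0.01\Big)+0.05.\qquad∎$$

### B. Proof of the Upper Bound in Theorems 1 and 2

We may assume that $M$ is large, since the squared error is at most 4.

*Cell counts.* We first verify (6). Given $|V_k|\le\rho$, the density of $V_k$ on the cube is at least $c\rho^{-S-1}$. Let coordinate $l$ attain $|\theta-\theta'|$, and restrict $|v_j|\le\kappa\rho$ for $j\ne0,l$.

The map $(v_0,v_l)\mapsto(s_\theta,s_{\theta'}-s_\theta)$ has Jacobian $|\theta-\theta'|$. Each point of the rectangle in (6) has a preimage with
$$|v_l|\le S\kappa\rho\le\rho,\qquad |v_0|\le\rho/2+2SB\kappa\rho\le\rho.$$
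The density is therefore at least $c\rho^{-2}/|\theta-\theta'|$. This is (6) with a constant $\chi$. Also $\delta\le2B\kappa\rho\le\rho/2$.

Extend the input indefinitely. The first $n$ qualifying blocks are then i.i.d. with the conditional law. A block qualifies with probability at least $cM/N$. For small $c_0$, these $n$ blocks therefore lie within the record, except with probability $e^{-cn}$. By Lemma 1, every cell contains at least $\chi n/(8Km)$ of them, except with probability
$$|\Theta|^2K^2\exp\big(-\chi n/(32K^2)\big). \tag{10}$$
Since $K\le CM^{1/3}$, both exceptional probabilities are at most $C/M$. Condition on inputs outside these events.

*Estimation error.* Choose $\theta^*\in\Theta$ with $|\theta^*-\lambda|\le1/K$. The min–max lies between $\min_\theta T_{\theta\theta^*}$ and $\max_\theta T_{\theta^*\theta}$, and $T$ is symmetric. Hence
$$|\hat\mu(x)-\mu(x)|\le\max_\theta|T_{\theta^*\theta}-\mu(x)|.$$

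In the table for $(\theta^*,\theta)$, the conditional mean of $\bar y_{ij}$ is within $(S+1)\rho/K$ of $\mu(x+ib)$. Applied to the entries $\mu(x+ib)$, formula (4) gives exactly $\mu(x)$. Its coefficients have absolute sum at most 3, so the bias is at most $3(S+1)\rho/K$.

The squares of the coefficients sum to $2/m-1/m^2$. The noise in $T_{\theta^*\theta}$ is thus Gaussian with variance at most $16K/(\chi n)$. The usual bound for a maximum of Gaussian variables gives
$$E[\hat\mu(x)-\mu(x)]^2\le C\Big[\frac{S^2\rho^2}{K^2}+\frac{K\log(2|\Theta|)}{\chi n}+\frac1M\Big]. \tag{11}$$
Here $\rho^2\le Q/M$ and $|\Theta|\le(2BK+1)^S$. By the choice of $K$, (11) is at most $C\psi$. ∎

### C. Proof of the Lower Bounds in Theorems 1–3

Fix a rule, and include its randomization in the data. Let $P_0$ be the law for $\mu=0$. Let $P_\theta$ be the law for $\lambda=\theta$ and the tent $\mu(t)=(\varepsilon-|t-x|)_+$, where $\varepsilon\le1$.

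**1) Bounds without the logarithm.** The constant characteristics $0$ and $M^{-1/2}$ give the lower bound $c/M$ in every setting.

Next we average the divergence under $P_0$, as is usual in adaptive sensing [16]. Take $\varepsilon^3=r/M$. By (9), $\int\mathrm{KL}(P_0,P_\theta)\,d\pi\le C$. Some $\theta$ has bounded divergence, so $R_{\rm seq}(\mathcal L)\ge c\psi_0$.

For $\mathcal L^\uparrow$, use the ramps
$$\mu_0(t)=\min\{\varepsilon,(t-x)_+\},\qquad \mu_1(t)=\min\{\varepsilon,(t-x+\varepsilon)_+\},$$
with a common filter $\theta$. Their difference is the same tent. Under preselection, the joint law of $A$ and the inputs does not depend on the system. So (9) again gives $R_{\rm pre}(\mathcal L^\uparrow)\ge c\psi_0$.

With $\lambda=0$ and $\varepsilon=N^{-1/3}$, the ramps have divergence at most $CN\varepsilon^3=C$ even if every output is read. This gives $R_{\rm seq}(\mathcal L^\uparrow)\ge cN^{-2/3}$.

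**2) Truncated alternatives.** For bounded $Q$ we have $\psi\asymp1/M$, so it remains to treat large $Q$. With a small constant $\alpha$, chosen last, set
$$\gamma=\frac1{30S},\quad J=\alpha\log Q,\quad \varepsilon^3=\frac{Jr}M,\quad h=\frac\varepsilon r=\Big(\frac JQ\Big)^{1/3},\quad \Gamma=\frac\gamma2\log Q.$$
For large $Q$ we have $J\ge1$ and $\varepsilon\le h\le1$. Below, $C$ does not depend on $\alpha$, and limits are taken as $Q\to\infty$.

Call $k$ *near* if $|V_k|\le rQ^\gamma$, and *far* otherwise. Let $I_\theta$ and $F_\theta$ be the sums of $f_\theta(V_k)^2$ over the near and the far indices of $A$, respectively.

Define $\tilde P_\theta$ as follows. A reading at $k$ has mean $f_\theta(V_k)$ if $k$ is near and the sum of $f_\theta^2$ over the near indices read so far, including $k$, is at most $\Gamma$. Otherwise it has mean zero. Put
$$Z_\theta=\frac{d\tilde P_\theta}{dP_0},\qquad G_{\theta\theta'}=\sum_{k\text{ near}}f_\theta(V_k)f_{\theta'}(V_k).$$
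The last sum runs over the whole record, so it does not depend on the rule.

Given the inputs $u$, each $Z_\theta$ has mean one. The product $Z_\theta Z_{\theta'}$ equals the likelihood ratio for the sum of the two truncated mean sequences, times the exponential of their inner product. That inner product is at most $\Gamma$ by the Cauchy–Schwarz inequality, and at most $G_{\theta\theta'}$ by nonnegativity. Therefore
$$E_0Z_\theta^2\le e^\Gamma,\qquad E_0[(Z_\theta-1)(Z_{\theta'}-1)\mid u]\le e^\Gamma\min(1,G_{\theta\theta'}). \tag{12}$$

**3) Overlaps.** By the change of variables in Appendix B, the set of $v$ with $|v|\le rQ^\gamma$ and $f_\theta(v)f_{\theta'}(v)>0$ has volume at most $C\varepsilon^2(rQ^\gamma)^{S-1}/|\theta-\theta'|$. Moreover, $V_l$ is independent of $V_k$ when $|l-k|>S$, and $N\varepsilon^4r^{S-1}=Jh$. So for $|\theta-\theta'|\ge\sqrt h$ and every $k$,
$$E[G_{\theta\theta'}\mid V_k]\le(2S+1)\varepsilon^2+CJ\sqrt h\,Q^{\gamma S}\le CJ\sqrt h\,Q^{\gamma S}. \tag{13}$$
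Put $\omega^2=e^\Gamma J\sqrt h\,Q^{\gamma S}$. Then
$$\omega^2Q^{2\gamma S}=J^{7/6}Q^{\gamma/2+3\gamma S-1/6}\le J^{7/6}Q^{-1/20}\to0. \tag{14}$$
The pairs with $|\theta-\theta'|<\sqrt h$ have $\pi\otimes\pi$-measure at most $C\sqrt h$. Hence (12) and (13) give $E_0(\int Z_\theta\,d\pi-1)^2\le C\omega^2$, and
$$\mathrm{TV}\Big(P_0,\int\tilde P_\theta\,d\pi\Big)\to0. \tag{15}$$

**4) The rule cannot concentrate on the true slab.** We claim that
$$\int\tilde E_\theta I_\theta\,d\pi\le CJ. \tag{16}$$
Under preselection, $I_\theta$ has the same law under $\tilde P_\theta$ and $P_0$. Then (16) follows from (9) for every $S\ge1$.

For a sequential rule, assume $S\ge2$ and put
$$D_k=\int(Z_\theta-1)f_\theta(V_k)^2\,d\pi.$$
By (12),
$$E_0[D_k^2\mid V_k]\le e^\Gamma\iint f_\theta(V_k)^2f_{\theta'}(V_k)^2\,E[\min(1,G_{\theta\theta'})\mid V_k]\,d\pi\,d\pi.$$
For pairs at distance at least $\sqrt h$, apply (13), and then (7) to each variable. For the remaining pairs, bound the minimum by 1, integrate in $\theta'$ using (7) with $w=2\sqrt h$, and then integrate in $\theta$. This produces the factor $w^{S-1}\le C\sqrt h$, and is the only place where $S\ge2$ is needed. We obtain
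$$E_0[D_k^2\mid V_k]\le C\omega^2\varepsilon^6/|V_k|^2.$$
Now (8), (9) and $N\varepsilon^3r^S=J$ give
$$\int\tilde E_\theta I_\theta\,d\pi=E_0\sum_{\substack{k\in A\\k\text{ near}}}\int Z_\theta f_\theta(V_k)^2\,d\pi\le CJ+E_0\sum_{k\text{ near}}|D_k|\le CJ(1+\omega Q^{\gamma S}).$$
By (14), this proves (16).

**5) Removing the truncation.** By (7), $\int F_\theta\,d\pi\le CJQ^{-\gamma}$ on every path. The Cauchy–Schwarz and Markov inequalities, with (12), yield
$$\int\tilde P_\theta(F_\theta>0.01)\,d\pi\le\big(Ce^\Gamma JQ^{-\gamma}\big)^{1/2}\to0.$$
By (16), $\int\tilde P_\theta(I_\theta>\Gamma)\,d\pi\le C\alpha$.

On $\{I_\theta\le\Gamma\}$, the squared differences between the means of $P_\theta$ and $\tilde P_\theta$ sum to $F_\theta$. Lemma 3 and (15) therefore give
$$\mathrm{TV}\Big(P_0,\int P_\theta\,d\pi\Big)\le0.1+C\alpha+o(1).$$
Choose $\alpha$ with $C\alpha\le0.1$. For $Q$ above a constant, the distance is at most $1/2$. The risk is then at least $\varepsilon^2/16\ge c(r\log(2+Q)/M)^{2/3}$. Together with the bound $c/M$, this completes the proof. ∎

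### D. Proof of the Sequential Upper Bound in Theorem 3

Consider first an unlimited record. For large $C_*$, some $\theta^*\in\Theta$ satisfies $|s_\lambda(V_k)-s_{\theta^*}(V_k)|\le C/M\le\varepsilon_*$ for all $k$.

*Each stage is reliable.* A reading multiplies the total weights by $1\pm\varepsilon\xi/4$, and hence their product by $1-\varepsilon^2/16$. At the end of a stage,
$$\Big(\sum W^-\Big)\Big(\sum W^+\Big)\le|\Theta|^2e^{-2H}=M^{-2}. \tag{17}$$

Suppose that $\mu(x)\le\tau-3\varepsilon$. Whenever $\theta^*\in\Theta^-$, monotonicity and the Lipschitz condition show that the mean output is at most $\mu(x+2\varepsilon)\le\tau-\varepsilon$. Given the past and the current block, we then have $E\xi\le-P(|z_k|\le\varepsilon)\le-\varepsilon/2$. With $g=\varepsilon/(4q^-)\le\varepsilon/2$,
$$E\frac1{1-g\xi}=\frac{1+gE\xi}{1-g^2}\le1.$$
Thus $1/W^-(\theta^*)$ is a nonnegative supermartingale starting at 1. With probability at least $1-1/M$, the final weight $W^-(\theta^*)$ exceeds $1/M$. By (17), the highest quarter is then the one deleted.

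The case $\mu(x)\ge\tau+3\varepsilon$ is symmetric, and the middle half is never deleted. So a stage loses $\mu(x)$ with probability at most $1/M$.

*Readings occur often enough.* Write $v'=(v_1,\dots,v_S)$. Let $d^\pm(v')$ be the midpoint of the interval of medians of $\theta\cdot v'$ under the current normalized weights $W^\pm$. Both are odd functions of $v'$. If
$$d^-(v')\le d^+(v')\quad\text{and}\quad|v_0+d^-(v')|\le\varepsilon, \tag{18}$$
then $q^-,q^+\ge1/2$, and the output is read.

On the cube $|v'|\le a/(2S(B+1))$ we have $|d^-|\le a/2$. By oddness, the first condition in (18) holds on at least half of this cube. By A1), each new block is therefore read with conditional probability at least $c\varepsilon$. Comparison with a binomial variable shows that a stage uses at most $CH/\varepsilon^3$ blocks, except with probability $1/M$.

*Total cost.* The values of $\varepsilon$ decrease geometrically, and there are at most $C\log M$ stages. For large $C_*$, the number of readings is at most $CH/\varepsilon_*^2\le M$. Outside an event of probability $C\log M/M$, the stages use at most $CH/\varepsilon_*^3\le N/(S+1)$ blocks and never lose $\mu(x)$. The error is then at most $6\varepsilon_*$.

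The risk is thus at most $C\varepsilon_*^2$. Since $H\le C\log M$, the theorem follows. ∎

### E. Proof of Theorem 4

By A1), there is $C_0\ge0$ such that, for all real $w$,
$$e^{-(w+C_0)_+}\le P(|u_k|\le e^{-w})\le e^{-(w-C_0)_+}. \tag{19}$$
After enlarging $C_0$, the lower bound also holds for $|u_k-x|$ when $e^{-w}\le a$. Comparison with an integral gives
$$\frac{(w-\Lambda)_+^2}{2\Lambda}\le\sum_{j\ge1}(w-j\Lambda)_+\le\frac{w_+^2}{2\Lambda}. \tag{20}$$
Put $C_1=C_0+\Lambda$ and $\ell=\log(1/r)$, so that $e^{-\ell^2/(2\Lambda)}=M/N$.

**Lower bounds.** Under $\pi$, let the $\theta_j$ be independent and uniform on $[-\zeta\eta^j,\zeta\eta^j]$, and define $V_k$ and $f_\theta$ using all lags. Put $U_k=\max_{j\ge1}\eta^j|u_{k-j}|$. Integration in the maximizing coordinate gives $\int f_\theta(V_k)^2\,d\pi\le\varepsilon^3/(\zeta U_k)$.

By (19) and (20), $P(U_k\le e^{-C_1-\ell-i})\le e^{-(\ell+i)^2/(2\Lambda)}$ for $i\ge0$. For any random set $A$ of at most $M$ indices, it follows that
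$$E\sum_{k\in A}\frac1{U_k}\le\frac{e^{C_1}M}r+N\sum_{i\ge0}e^{C_1+\ell+i+1}e^{-(\ell+i)^2/(2\Lambda)}\le\frac{CM}r.$$
So (9) holds with the radius (5), and part 1 of Appendix C gives all the lower bounds.

**Reduction to a finite filter.** We may assume that $M$ is large. Use
$$S=\lceil\Lambda^{-1}\log M\rceil,\qquad B=\zeta,\qquad V_k=(u_k-x,\eta u_{k-1},\dots,\eta^Su_{k-S}),$$
with coefficients $\lambda_j\eta^{-j}\in[-B,B]$. The omitted tail changes the argument of $\mu$ by at most $C/M$. Constants below do not depend on this $S$.

**Algorithm 1.** Take $\rho=\min(a,e^{C_1}r)$. By (19) and (20),
$$P(|V_k|\le\rho)\ge\exp\Big(-\frac{(\log(1/\rho)+C_1)^2}{2\Lambda}\Big)\ge\frac{cM}N.$$
We may therefore use $n=\lceil c_0M/S\rceil$. In Step 2, redefine
$$\rho_j=\min(\rho,\eta^ju_{\max}),\qquad \kappa=\min\Big\{\frac a{2u_{\max}},\frac1{8\zeta}\Big\},\qquad \delta=\kappa\max_j|\theta_j-\theta'_j|\rho_j.$$
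Then $\delta\le\rho/4$. We show that (6) holds with $\chi=c/S^2$.

Given $|V_k|\le\rho$, the coordinates remain independent. The coordinate $v_0$ has density at least $c/\rho$ on $[-\rho,\rho]$. For $j\ge1$, the coordinate $v_j$ is symmetric and unimodal, is bounded by $\rho_j$, and has density at least $c/\rho_j$ on $[-2\kappa\rho_j,2\kappa\rho_j]$.

Let $l$ attain the maximum defining $\delta$, and put
$$X=\sum_{j\ne0,l}\theta_jv_j,\qquad Y=\sum_{j\ne0,l}(\theta'_j-\theta_j)v_j,\qquad \mathcal R=[-\rho/4,\rho/4]\times[-\delta,\delta].$$
We have $|X|\le S\zeta\rho$ and $|Y|\le S\delta/\kappa$. By a packing argument, the support of $(X,Y)$ is covered by $CS^2$ translates of $\mathcal R$ centered in that support.

Anderson's inequality [17] states, in particular, that under the uniform law on a centered box, translating a symmetric convex set cannot increase its probability. A product of symmetric unimodal densities is a mixture of such uniform laws. Applying the inequality to the preimage of $\mathcal R$ gives $P((X,Y)\in\mathcal R)\ge c/S^2$.

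On this event, each point of the rectangle in (6) has a preimage with
$$|v_l|\le2\kappa\rho_l,\qquad |v_0|\le\rho/2+\rho/4+2\kappa\zeta\rho\le\rho.$$
The Jacobian is $\delta/(\kappa\rho_l)$. This proves (6) with $\chi=c/S^2$.

Now $\log(2|\Theta|)\le C\log^2M$, so (10) is still at most $C/M$. The tail adds at most $C/M$ to the bias. Hence (11) remains valid, and its right side is at most $C\psi_0\log^5M$.

**Algorithm 2.** The grid error and the tail together are at most $C/M$. So the reliability argument of Appendix D is unchanged.

Choose a fixed $j_0$ with $\zeta u_{\max}\sum_{j>j_0}\eta^j\le a/4$. Restricting the first $j_0$ past inputs to a sufficiently small fixed interval around zero ensures $|\theta\cdot v'|\le a/2$ for all $\theta\in\Theta$. This event is symmetric and has probability at least $c$. Since $v'$ has a symmetric law, (18) again has probability at least $c\varepsilon$.

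The risk is therefore at most $C\varepsilon_*^2$. Substituting $H\le C\log^2M$ and $S\le C\log M$ completes the proof. ∎
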